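# On the optimal preparation of GHZ states in $N$-level quantum angular momentum systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how well a GHZ state of $n=N-1$ atoms can be prepared from a continuous measurement of $J_z$ with efficiency $\eta$ and feedback rotations, in the absence of other decoherence. For large $n$ and subexponential waiting times, the optimal fidelity is $\max\{1/2,\,2\sqrt\eta/(1+\sqrt\eta)\}$. More precisely, after an initial layer of length $O(1/n)$, no feedback exceeds this value by a fixed margin before a time exponential in $n$, except with exponentially small probability. This holds for every initial state and every control amplitude. Conversely, we design a pulsed feedback about a single axis which comes within any fixed margin of this value, at a stopping time of mean at most $n^2$. The threshold for beating the fidelity $1/2$ of product states is therefore $\eta=1/9$. For fixed $n$ and $\eta<1$, we also characterize the pure states which can be approached arbitrarily well with positive probability.

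## 1 Introduction

When an atomic ensemble is probed by a laser and the outgoing light is sent to a homodyne detector, the conditional state of its collective spin obeys a stochastic master equation [1]. A magnetic field, chosen as a function of the record, rotates the spin. A basic question is which states these two ingredients can produce when part of the light is lost.

The answer is well understood for the eigenstates of the measured operator $J_z$, the Dicke states. Global stabilization was obtained in [24] for a spin $\frac12$, and in [17] for every dimension and every positive efficiency. In [9], Liang, Amini and Mason proved that state reduction is exponentially fast, and gave conditions on the feedback for almost sure exponential convergence to a chosen eigenstate. Noise-assisted and robust controllers were developed in [2, 10].

The paper [9] ends by raising the preparation of Greenberger–Horne–Zeilinger (GHZ) states, and suggests changing the measurement operator for this purpose. This is the route taken in [26, 11], where one measures multi-qubit observables having the target as an eigenvector. Less is known when the measurement does not preserve the target, a case listed among the open directions in the review [12]. In [7, 18], the authors bound the stationary average fidelity in terms of the control strength. These bounds tend to one as the strength grows, and they do not cover heralded preparation. Optimality results under imperfect detection are available for purification [8, 13]. Heralded superpositions of spin states have also been proposed, for instance in [15]. To our knowledge, the optimal GHZ fidelity was not known for any $\eta<1$.

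The main contribution of this paper is its exact value for large ensembles, with the measurement operator of [9] unchanged:
$$
\Phi_\eta:=\max\Big\{\frac12,\ \frac{2\sqrt\eta}{1+\sqrt\eta}\Big\}.
$$
Theorem 6.4 shows that for each $\varepsilon>0$ there is $c>0$ such that, for large $n$, the fidelity with all GHZ states stays at most $\Phi_\eta+\varepsilon$ during the whole interval $[1/(cn),e^{cn}]$, with probability at least $1-e^{-cn}$. The initial state is arbitrary, and so are the axes and amplitudes of the feedback rotations. Theorem 6.6 and Corollary 6.7 show that the single control $J_y$ of [9], used in short strong pulses, reaches $\Phi_\eta-\varepsilon$ in mean time at most $n^2$. The state is heralded at a stopping time; it is not stabilized. In addition, for fixed $n$ and $\eta<1$, Theorem 5.1 identifies all pure states which can be approached arbitrarily well, with no restriction on the waiting time. GHZ states with $n\ge3$ are not among them.

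The number $2\sqrt\eta/(1+\sqrt\eta)$ is the largest eigenvalue of a one-mode Gaussian state of purity $\sqrt\eta$, which is the known stationary purity of a monitored oscillator [4]. Our controller is a spin version of the optical scheme of [19], where a cat state is obtained by a homodyne measurement on a number state. The difficulty lies in the converse. A monitored spin can pass through Dicke states, whose purity is one for every $\eta$. Moreover, the controller may wait for rare records, on which an oscillator approximation with small additive error gives no information. We therefore work backwards from the time of success, and prove a version of the Holstein–Primakoff approximation [6] whose error is small relative to the likelihood of the record.

**Notations.** The adjoint of $A$ is $A^*$, and $\|A\|$, $\|A\|_1$ are its operator and trace norms. We write $\sigma$ for the vector of Pauli matrices. The product $w\cdot w'$ on $\mathbb C^3$ is bilinear, while $|w|$ is the Hermitian norm. Constants $C,c>0$ may change from line to line. Unless stated otherwise they depend only on $\eta$ and on the parameters shown as subscripts.

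## 2 System description

Let $W_t$ be a standard Wiener process on a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$. We choose the unit of time so that the measurement strength is one. The system is
$$
\begin{aligned}
d\rho_t={}&-i[b_t\cdot\mathbf J,\rho_t]\,dt+\Big(J_z\rho_tJ_z-\tfrac12J_z^2\rho_t-\tfrac12\rho_tJ_z^2\Big)dt\\
&+\sqrt\eta\,\big(J_z\rho_t+\rho_tJ_z-2\mathrm{Tr}(J_z\rho_t)\rho_t\big)dW_t,
\end{aligned}\tag{1}
$$
where

- $\rho_t$ is a density operator on $\mathbb C^N$. We identify $\mathbb C^N$ with the symmetric subspace of $(\mathbb C^2)^{\otimes n}$, where $n=N-1=2J$, and denote by $g^{(n)}$ the restriction of $g^{\otimes n}$ to it.
- $\mathbf J=(J_x,J_y,J_z)$ is the angular momentum. Its standard basis satisfies $J_ze_m=me_m$, $m=-J,\dots,J$, and we set $\rho_{m,m'}:=e_m^*\rho e_{m'}$.
- $\eta\in(0,1]$ is the efficiency, and the record is $dy_t=dW_t+2\sqrt\eta\,\mathrm{Tr}(J_z\rho_t)dt$, with $y_0=0$.
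- $b_t\in\mathbb R^3$ is an *admissible* control, that is, a progressively measurable process with locally integrable paths. It is *single-axis* if $b_t=(0,u_t,\omega)$ for a given constant $\omega$. This is the model of [9].

Given a unit vector $\nu\in\mathbb R^3$, complete it to a right-handed orthonormal frame $(\nu_1,\nu_2,\nu)$, and set
$$
\hat n:=J-\nu\cdot\mathbf J,\qquad a:=n^{-1/2}(\nu_1+i\nu_2)\cdot\mathbf J .
$$
There is an orthonormal basis $f_0,\dots,f_n$ in which
$$
\hat nf_k=kf_k,\qquad af_k=\sqrt{k(n-k+1)/n}\;f_{k-1}.\tag{2}
$$

**Definition 2.1.** The *GHZ states with axis $\nu$* are the vectors $(e^{i\theta}f_0+e^{i\theta'}f_n)/\sqrt2$. The largest fidelity of $\rho$ with one of them is
$$
\Phi^\nu(\rho):=\tfrac12\big(f_0^*\rho f_0+f_n^*\rho f_n\big)+|f_0^*\rho f_n|\ \le\ f_0^*\rho f_0+f_n^*\rho f_n.\tag{3}
$$
The *GHZ fidelity* of $\rho$ is $\Phi(\rho):=\max_\nu\Phi^\nu(\rho)$.

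The function $\Phi$ is invariant under rotations. The product state $e_J$ has fidelity $1/2$ with a GHZ state, and $\Phi(\rho)>1/2$ is the standard GHZ witness of genuine $n$-partite entanglement [22].

## 3 Basic stochastic tools

**Martingale inequalities.** If a continuous real local martingale $M$ starts at zero and has quadratic variation at most $V$, then $\mathbb P(\sup|M|\ge\delta)\le2e^{-\delta^2/(2V)}$ (see [14]). We also need the following classical estimate from the theory of CUSUM tests.

**Lemma 3.1.** *Let $\theta$ be progressively measurable, with $|\theta|\le B$. For $x\ge2$,*
$$
\mathbb P\Big(\int_s^t\theta\,dW-\frac12\int_s^t\theta^2du\ge x\ \text{ for some }0\le s\le t\le T\Big)\le B^2Te^{-x}.
$$

*Proof.* Let $\Lambda_t=\int_0^t\theta\,dW-\frac12\int_0^t\theta^2du$, $R_t=\Lambda_t-\min_{s\le t}\Lambda_s$ and $\phi(x)=e^x-x-1$. Since $\phi'(0)=0$ and $\phi''-\phi'=1$, Itô's formula gives $d\phi(R_t)=\phi'(R_t)\theta\,dW+\frac12\theta^2dt$. Stopping when $R$ reaches $x$ bounds the probability by $B^2T/(2\phi(x))$, and $2\phi(x)\ge e^x$. $\square$

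**Free evolution.** For $b\equiv(0,0,\omega)$, Equation (1) has a well-known explicit solution (see e.g. [23]). Let $p^0$ be the centered Gaussian density of variance $t$, and set
$$
\tilde\rho_{m,m'}(y):=\rho_{m,m'}(0)\exp\Big(\sqrt\eta(m+m')y-\frac{\eta t}2(m+m')^2-\frac t2(m-m')^2-i\omega t(m-m')\Big).\tag{4}
$$
Then $y_t$ has density $p^0(y)\mathrm{Tr}\,\tilde\rho(y)$, and $\rho_t=\tilde\rho(y_t)/\mathrm{Tr}\,\tilde\rho(y_t)$.

**State reduction.** Under free evolution each $\rho_{m,m}(t)$ is a martingale. By [9, Theorem 5.1], with the constants given in its proof,
$$
\mathbb E\big(1-\max_m\rho_{m,m}(t)\big)\le2n(n+1)e^{-\eta t/2}.
$$
If $0<\delta<1$ and $\rho_{m,m}<1-\delta$, then $\rho_{m,m}\le\delta^{-1}(1-\max_{m'}\rho_{m',m'})$. Therefore
$$
\mathbb P\big(\rho_{m,m}(t)\ge1-\delta\big)\ge\rho_{m,m}(0)-2n(n+1)\delta^{-1}e^{-\eta t/2}.\tag{5}
$$

## 4 Preliminary results

Let $V_t\in SU(2)$ solve $\dot V=-\frac i2(b_t\cdot\sigma)V$, $V_0=I$. The state in the rotating frame, $\check\rho_t:=V_t^{(n)*}\rho_tV_t^{(n)}$, satisfies (1) with $b=0$ and with $J_z$ replaced by
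$$
L_t:=V_t^{(n)*}J_zV_t^{(n)}=\xi_t\cdot\mathbf J .
$$
Here $\xi_t$ is a continuous adapted unit vector. We write $\bar L_t:=\mathrm{Tr}(L_t\check\rho_t)$.

The coefficients of this equation are bounded independently of $b$. Hence, for fixed $n$, any rotation can be realized by a constant control of short duration, with an error in $\mathbb E\|\cdot\|_1$ which is arbitrarily small, uniformly in the state. We call this a *pulse*. The rotations $R_\theta:=e^{-i\theta J_y}$, $0\le\theta\le\pi$, are realized by single-axis pulses.

We first record a crude way of preparing eigenstates. A faster scheme, for projective measurements, is given in [25].

**Lemma 4.1.** *Let $\delta\in(0,1/2)$ and let $m$ be an eigenvalue of $J_z$. There is a time $t_1\in[1,C\log((n+1)/\delta)]$ such that, for every $\rho_0$, some piecewise constant single-axis control gives $\mathbb P(\rho_{m,m}(t_1)\ge1-\delta)\ge\frac1{2(n+1)}$.*

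*Proof.* Schur orthogonality gives $\int_0^\pi|e_m^*R_\theta e_{m'}|^2\sin\theta\,d\theta=2/(n+1)$. So there is a smallest $\theta\in[0,\pi]$ with
$$
\sum_{m'}\rho_{m',m'}(0)\,|e_m^*R_\theta e_{m'}|^2\ge\frac1{n+1}.
$$
After a free evolution of length $t$, the mean state is within $(n+1)e^{-t/2}$ of the diagonal part of $\rho_0$ in operator norm. Apply a pulse $R_\theta$, then a second free evolution of length $t$. By (5), the probability in the statement is at least
$$
\frac1{n+1}-(n+1)e^{-t/2}-2n(n+1)\delta^{-1}e^{-\eta t/2}
$$
minus the pulse error. Take $t=C\log((n+1)/\delta)$ and a short enough pulse. $\square$

We next remove the stochastic integral, in the spirit of Clark's pathwise filter [3]. For any matrix $X$, define
$$
\mathcal A_X(r):=(1-\eta)XrX^*-\frac{1+\eta}2\big(X^2r+rX^{*2}\big).
$$
Since $\mathcal A_{cX}=c^2\mathcal A_X$ for $c>0$, a change of time in $\dot r=\mathcal A_{X_t}(r)$ only rescales $X_t$. Let $K(t,s)$ be the propagator generated by $-\frac{1+\eta}2X_t^2$. Then
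$$
r_t=K(t,s)r_sK(t,s)^*+(1-\eta)\int_s^tK(t,u)X_ur_uX_u^*K(t,u)^*du.\tag{6}
$$
Iterating (6) shows that the propagator $\mathcal P(t,s):r_s\mapsto r_t$ is completely positive for $s\le t$.

Define $g_t\in SL(2,\mathbb C)$ and $Z_t>0$ by
$$
dg_t=\frac{\sqrt\eta}2(\xi_t\cdot\sigma)g_t\,dy_t+\frac\eta8g_t\,dt,\quad g_0=I,\qquad
Z_t:=\exp\Big(2\sqrt\eta\int_0^t\bar L\,dW+2\eta\int_0^t\bar L^2ds\Big).\tag{7}
$$

**Lemma 4.2.** *Almost surely, the following holds for all $\tau\ge0$. For $0\le t\le\tau$, set*
$$
h_t:=g_\tau g_t^{-1},\qquad w_t\cdot\sigma:=h_t(\xi_t\cdot\sigma)h_t^{-1},\qquad r_t:=\frac{Z_t}{Z_\tau}\,h_t^{(n)}\check\rho_t\,h_t^{(n)*}.
$$
*Then $w_t\in\mathbb C^3$ satisfies $w_t\cdot w_t=1$, and $r_t\ge0$ solves $\dot r_t=\mathcal A_{w_t\cdot\mathbf J}(r_t)$ with $r_\tau=\check\rho_\tau$.*

*Proof.* By Itô's formula, $G_t:=g_t^{(n)}$ satisfies $dG=\sqrt\eta LG\,dy+\frac\eta2L^2G\,dt$. Let $\varsigma_t$ solve $\dot\varsigma=\mathcal A_{G^{-1}LG}(\varsigma)$ with $\varsigma_0=\rho_0$. Both $G_t\varsigma_tG_t^*$ and $Z_t\check\rho_t$ solve the linear equation
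$$
d\tilde\rho=\big(L\tilde\rho L-\tfrac12L^2\tilde\rho-\tfrac12\tilde\rho L^2\big)dt+\sqrt\eta\,(L\tilde\rho+\tilde\rho L)\,dy,
$$
so they coincide. Thus $r_t=Z_\tau^{-1}G_\tau\varsigma_tG_\tau^*$, and it remains to differentiate in $t$. The identity $w_t\cdot w_t=1$ follows from $(w_t\cdot\sigma)^2=I$. $\square$

The last lemma says that $h_t$ is close to the identity shortly before a time at which $f_0$ is well populated. Fix a set $\mathcal N=-\mathcal N$ of at most $Cn^2$ unit vectors, such that every unit vector is within $1/n$ of $\mathcal N$.

**Lemma 4.3.** *There are constants $\lambda_S\in(0,1/S]$ and $C_S$, for $S\ge1$, with the following property. Let $\lambda>0$ be small enough and $n\ge n_0(\lambda)$. For every initial state and admissible control, there is an event $\Omega_\lambda$ of probability at least $1-e^{-\lambda^3n}$ on which the following holds, for every $S$ such that $\lambda\le\lambda_S$. If $\nu\in\mathcal N$, $0\le t\le\tau\le e^{\lambda^3n}$ and*
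$$
f_0^*\check\rho_\tau f_0\ge\frac14,\qquad\int_t^\tau\big(n+J^2|w_s\cdot\nu|^2\big)ds\le S,\tag{8}
$$
*then $\|h_t-I\|\le C_S\sqrt\lambda$ and $\mathrm{Tr}\,r_t\le\exp(C_S\sqrt\lambda\,n)$.*

*Proof.* We may assume $n\ge2\lambda^{-2}$. Let $T=e^{\lambda^3n}$.

**Step 1: the event.** For $\nu\in\mathcal N$, set
$$
q_t:=\mathrm{Tr}(e^{-2\lambda\hat n}\check\rho_t)\le1,\qquad\hat\rho_t:=q_t^{-1}e^{-\lambda\hat n}\check\rho_te^{-\lambda\hat n},\qquad e^{-\lambda\hat n}L_te^{\lambda\hat n}=H_t+iB_t,
$$
with $H_t,B_t$ Hermitian. Conjugation by $e^{-\lambda\hat n}$ is a rotation by an imaginary angle of size $\lambda$. Hence $H_t-L_t$ and $B_t$ are of the form $\xi'\cdot\mathbf J$ with $|\xi'|\le C\lambda$. Let $D_t:=\mathrm{Tr}(\hat\rho_tH_t)-\bar L_t$, and let $\gamma_t$ solve the equation for $g_t$ in (7) with $dW$ in place of $dy$. We define $\Omega_\lambda$ by two requirements.

(a) For $\theta=-2\sqrt\eta\,\bar L$, and for $\theta=\sqrt\eta\,D$ with any $\nu\in\mathcal N$, we have $\int_s^t\theta\,dW-\frac12\int_s^t\theta^2du\le\lambda^2n$ whenever $s\le t\le T$.

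(b) $\|\gamma_t\gamma_s^{-1}-I\|\le\sqrt\lambda$ whenever $s\le t\le T$ and $t-s\le1/(\lambda n)$.

By Lemma 3.1, (a) fails with probability at most $Cn^4Te^{-\lambda^2n}$.

For (b), let $s_j=j/(\lambda n)$. It suffices that $\|\gamma_t\gamma_{s_j}^{-1}-I\|<\sqrt\lambda/4$ on $[s_j,s_{j+2}]$ for all $s_j\le T$. Until this bound is violated, the total drift and the quadratic variation of each entry are at most $C/(\lambda n)$. So (b) fails with probability at most $CnTe^{-c\lambda^2n}$. The two bounds sum to less than $e^{-\lambda^3n}$ for $\lambda$ small and $n$ large.

**Step 2: the drift of the record.** We work on $\Omega_\lambda$ and assume (8), so that $\tau-t\le S/n$. Itô's formula gives
$$
\frac{dq}q=\mathrm{Tr}\big(\hat\rho\,(2B^2+i[H,B])\big)dt+2\sqrt\eta\,D\,dW .
$$
The coefficient of $dt$ is at most $C\lambda^2n^2$. Hence
$$
d\log q\le C\lambda^2n^2dt+2\Big(\sqrt\eta D\,dW-\frac\eta2D^2dt\Big)-\eta D^2dt .
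$$
Since $q_\tau\ge1/4$, (a) yields, for $s\in[t,\tau]$,
$$
\log\frac1{q_s}+\eta\int_s^\tau D^2du\le C_S\lambda^2n .
$$
Both terms are nonnegative. In particular $\int_t^\tau|D|\,du\le C_S\lambda$.

Since $\mathrm{Tr}(\hat\rho_se^{2\lambda\hat n})=1/q_s$, Jensen's inequality gives $\mathrm{Tr}(\hat\rho_s\hat n)\le C_S\lambda n$. The vector $\mathrm{Tr}(\hat\rho_s\mathbf J)$ has length at most $J$, so
$$
|\mathrm{Tr}(\hat\rho_s\mathbf J)-J\nu|^2\le2J\,\mathrm{Tr}(\hat\rho_s\hat n)\le C_S\lambda n^2 .
$$
Thus $|\bar L_s|\le J|\xi_s\cdot\nu|+C_S\sqrt\lambda\,n+|D_s|$, and
$$
\int_s^\tau|\bar L|\,du\le J\int_s^\tau|\xi\cdot\nu|\,du+C_S\sqrt\lambda.\tag{9}
$$

**Step 3: conclusion.** Let $\tilde h_s=\gamma_\tau\gamma_s^{-1}$ and $\Gamma_s=h_s\tilde h_s^{-1}$. The process $\gamma^{-1}g$ is differentiable, with derivative $\eta\bar L\,\gamma^{-1}(\xi\cdot\sigma)g$. Consequently
$$
\dot\Gamma_s=-\eta\bar L_s\,\Gamma_s\tilde h_s(\xi_s\cdot\sigma)\tilde h_s^{-1},\qquad\Gamma_\tau=I .
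$$
As long as $\|h-I\|\le1/2$ on $[s,\tau]$, we have $|w-\xi|\le C\|h-I\|$ there. Also, (8) gives $J\int_t^\tau|w\cdot\nu|\,du\le S/\sqrt n\le S\lambda$. Using (b) and (9), we find
$$
\|h_s-I\|\le\sqrt\lambda+C\int_s^\tau|\bar L|\,du\le C_S\sqrt\lambda+Cn\int_s^\tau\|h_u-I\|\,du .
$$
Grönwall's inequality gives $\|h_s-I\|\le C_S\sqrt\lambda$. If $\lambda_S$ is small, this is less than $1/2$, so the estimate extends to $s=t$ by continuity. Finally, (a) gives $Z_t/Z_\tau\le e^{\lambda^2n}$, whence $\mathrm{Tr}\,r_t\le e^{\lambda^2n}\|h_t\|^{2n}$. $\square$

## 5 Approachable pure states

In this section $n$ is fixed. A unit vector $\psi$ is *approachable from $\rho_0$* if, for every $\varepsilon>0$, some admissible control gives
$$
\mathbb P\big(\psi^*\rho_t\psi>1-\varepsilon\ \text{ for some }t\ge1\big)>0 .
$$
This allows postselection on arbitrarily rare records.

**Theorem 5.1.** *Let $\eta\in(0,1)$ and let $\rho_0$ be arbitrary. Then $\psi$ is approachable if and only if it is proportional to the symmetrization of $\phi^{\otimes k}\otimes\chi^{\otimes(n-k)}$, for some $\phi,\chi\in\mathbb C^2$ and $0\le k\le n$. Moreover, for $n\ge3$ there is $c_n>0$ such that, under every admissible control, almost surely $\Phi(\rho_t)\le1-c_n$ for all $t\ge1$.*

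*Proof.* Constants may depend on $n$ here. Let $\Pi=I-\psi\psi^*$ and
$$
\delta(\psi):=\min_{w\in\mathbb C^3,\ |w|=1}\|\Pi\,(w\cdot\mathbf J)\psi\| .
$$
This function is invariant under rotations, so we can work in the rotating frame.

Suppose that $\psi^*\check\rho_\tau\psi\ge1-\varepsilon$, with $\tau\ge1$ and $0<\varepsilon\le1$. In Lemma 4.2 we have $|w_t|\ge1$. After a change of time, $r$ therefore solves $\dot r=\mathcal A_{X_s}(r)$ on $[-1,0]$, with $r_0=\check\rho_\tau$, $X_s=w_s\cdot\mathbf J$ and $|w_s|=1$.

Set $K_s=K(0,s)$ and $\tilde r_s=K_sr_sK_s^*$. Since $X_s$ is bounded, $\|K_s^{\pm1}-I\|\le C|s|$ and $\mathrm{Tr}\,\tilde r_s\ge c$. By (6), $\tilde r_s\le r_0$. Hence $\mathrm{Tr}(\Pi\tilde r_s)\le\varepsilon$, and $\tilde r_s$ is within $C\sqrt\varepsilon$ of $(\mathrm{Tr}\,\tilde r_s)\psi\psi^*$. We now keep only the integral term of (6), on the interval $[-\sqrt\varepsilon,0]$:
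$$
\varepsilon\ge\mathrm{Tr}(\Pi r_0)\ge(1-\eta)\sqrt\varepsilon\,\big(c\,\delta(\psi)^2-C\sqrt\varepsilon\big).
$$
Thus $\varepsilon\ge c\,\delta(\psi)^4$.

An approachable $\psi$ is therefore an eigenvector of some $w\cdot\mathbf J$ with $w\ne0$. If $w\cdot\sigma$ is diagonalizable, with eigenvectors $\phi,\chi$, then $w\cdot\mathbf J$ has simple spectrum and its eigenvectors are the stated symmetrizations. Otherwise $w\cdot\sigma$ is nilpotent, and the only eigenvector is of the form $\phi^{\otimes n}$.

Viewed as binary forms of degree $n$, these vectors have at most two distinct roots, whereas a GHZ state has $n$. For $n\ge3$, the function $\delta$ is thus bounded away from zero on the compact set of GHZ states. This proves the last assertion.

Conversely, a vector of the stated form is proportional to $g^{(n)}e_m$, for some $m$ and some $g\in SL(2,\mathbb C)$. Write $g=V'e^{\beta\sigma_z/2}V''$, with $V',V''\in SU(2)$ and $\beta$ real. Approach $e_m$ by Lemma 4.1, apply a pulse $V''$, let the system evolve freely for a short time, and apply a pulse $V'$. With positive probability, the increment of $\sqrt\eta\,y$ during the free evolution is close to $\beta$. By (4), this evolution then acts approximately as $\rho\mapsto e^{\beta J_z}\rho e^{\beta J_z}$, up to normalization. All the errors can be made arbitrarily small. $\square$

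## 6 Optimal preparation of GHZ states

The constant $c_n$ above gives no information on large ensembles. In this section we first prove a bound valid for all feedback laws, and then design a controller which attains it asymptotically. We set
$$
\kappa:=\frac{1-\sqrt\eta}{1+\sqrt\eta},\qquad\text{so that}\qquad1-\kappa=\frac{2\sqrt\eta}{1+\sqrt\eta}.
$$

### 6.1 A bound for arbitrary feedback

Let $\eta\in(0,1)$. We start with a deterministic problem, in which $n\to\infty$ along a sequence and the dependence on $n$ is left implicit. The following hypothesis is in force up to Proposition 6.3.

**(H)** For each $n$, we are given matrices $r_s\ge0$ on an interval ending at $0$, whose length tends to infinity with $n$. They satisfy $\mathrm{Tr}\,r_0=1$ and
$$
\dot r_s=\mathcal A_{X_s}(r_s),\qquad X_s=\alpha_sa+\beta_sa^*+v_s(1-2\hat n/n),
$$
with continuous complex coefficients. For every $S$, uniformly on $[-S,0]$,
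$$
\beta_s-\bar\alpha_s\to0,\qquad4|\alpha_s|^2+|v_s|^2\to1,\qquad\mathrm{Tr}\,r_s\le e^{o(n)}.
$$

Reversing the basis, $f_k\mapsto f_{n-k}$, replaces $(\alpha,\beta,v)$ by $(\beta,\alpha,-v)$ and preserves (H).

Define $E_s\ge0$ by $\mathrm{Tr}(E_sr)=f_0^*\,\mathcal P(0,s)(r)\,f_0$ for all $r$. For a linear map $P$ on matrices, set $\langle P\rangle_s:=\mathrm{Tr}(E_sP(r_s))$. Then
$$
\frac d{ds}\langle P\rangle_s=\big\langle[P,\mathcal A_{X_s}]\big\rangle_s.\tag{10}
$$
Let $z:=\hat n/\sqrt n$. A *letter* is the left or right multiplication by $a$, $a^*$ or $z$, and a *word* is a product of letters. Let $\mu_k(s)$ be the maximum of $|\langle P\rangle_s|$ over the words of length at most $k$, including the empty word. The key estimate is that these moments stay bounded, although $\mathrm{Tr}\,r_s$ need not.

**Lemma 6.1.** *For all $k$ and $S$, $\ \limsup_n\sup_{[-S,0]}\mu_k<\infty$.*

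*Proof.* **Step 1: a hierarchy.** We have
$$
[a,a^*]=1-2z/\sqrt n,\qquad[a,z]=a/\sqrt n,\qquad[a^*,z]=-a^*/\sqrt n.\tag{11}
$$
So the commutator of a letter with $\mathcal A_{X_s}$ is a polynomial of degree at most one in the letters, plus $n^{-1/2}$ times a polynomial of degree at most two. Both have bounded coefficients. By (10) and the Leibniz rule, for $k\ge1$,
$$
\mu_k(s)\le\mu_k(0)+Ck\int_s^0\big(\mu_k+n^{-1/2}\mu_{k+1}\big)du.\tag{12}
$$
Since $E_0=f_0f_0^*$ and $\mathrm{Tr}\,r_0=1$, (2) gives $\mu_k(0)\le k^{k/2}$.

**Step 2: a bound at an order proportional to $n$.** Fix $\epsilon\in(0,1/2)$, to be chosen depending on $S$, and let $k_*=\lceil\epsilon^2n\rceil$. Write
$$
Y_s:=e^{-\epsilon\hat n}X_se^{\epsilon\hat n}=e^\epsilon\alpha_sa+e^{-\epsilon}\beta_sa^*+v_s(1-2\hat n/n)=H+iB,
$$
with $H,B$ Hermitian. For large $n$, (H) gives $\|B\|\le C\epsilon\sqrt n$ and $\|[H,B]\|\le C$. Thus, for $r\ge0$,
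$$
\mathrm{Tr}\,\mathcal A_{Y_s}(r)=\mathrm{Tr}\Big(r\big(-2\eta H^2+2B^2+i(1-\eta)[H,B]\big)\Big)\le Ck_*\mathrm{Tr}\,r .
$$
Since $\hat nf_0=0$, the matrix $e^{\epsilon\hat n}E_se^{\epsilon\hat n}$ is the analogue of $E_s$ with $Y$ in place of $X$. Its norm is therefore at most $e^{CSk_*}$.

A product $Q$ of $j\le k_*$ factors $a,a^*,z$ is a weighted shift. Its matrix element ending at $f_l$ is at most $(l+j)^{j/2}$, so
$$
\|e^{-\epsilon\hat n}Q\|\le\sup_{l\ge0}e^{-\epsilon l}(l+j)^{j/2}\le\Big(\frac j{2\epsilon}\Big)^{j/2}\le(\epsilon n)^{j/2}.
$$
Every word has the form $r\mapsto Q_1rQ_2^*$, with $Q_1,Q_2$ two such products. For large $n$ we also have $\mathrm{Tr}\,r_s\le e^{k_*}$ and $\epsilon n\ge1$. It follows that
$$
\sup_{[-S,0]}\mu_{k_*}\le\big(C_S\sqrt{\epsilon n}\big)^{k_*},\tag{13}
$$
with $C_S$ independent of $\epsilon$.

**Step 3: iteration.** Let $C$ be the constant in (12), $M_k(s)=e^{Cks}\mu_k(s)$ and $d=2CSe^{CS}$. Grönwall's inequality turns (12) into
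$$
M_k(s)\le k^{k/2}+\frac{kd}{2S\sqrt n}\int_s^0M_{k+1}\,du .
$$
After $j$ iterations, the accumulated factor is at most $\binom{k+j-1}{j}\big(\frac d{2\sqrt n}\big)^j\le2^k\big(\frac d{\sqrt n}\big)^j$. Iterating up to the order $k_*$ and using (13), we obtain
$$
M_k(s)\le2^k\sum_{j=0}^{k_*-k-1}(k+j)^{k/2}\Big(d\sqrt{k_*/n}\Big)^j+\Big(\frac{2\sqrt n}d\Big)^k\big(dC_S\sqrt\epsilon\big)^{k_*}.
$$
Choose $\epsilon$ so that $2d\epsilon\le1/2$ and $dC_S\sqrt\epsilon\le1/2$. The sum is then bounded in $n$, and the last term tends to zero. $\square$

We can now transport linear observables. Let $\mathcal V\simeq\mathbb C^2$ be the space of expressions $U=U_1a+U_2a^*$, with Euclidean norm $|U|$, and set
$$
U^*=\bar U_2a+\bar U_1a^*,\qquad\{U,V\}:=U_1V_2-U_2V_1,\qquad x_s:=\alpha_sa+\bar\alpha_sa^* .
$$
To $A,D\in\mathcal V$ and $c\in\mathbb C$ we associate the maps
$$
\ell(r):=Ar+rD+cr,\qquad\bar\ell(r):=\ell(r^*)^* .
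$$
Consider the linear system
$$
\dot A=p\,x_s,\qquad\dot D=-q\,x_s,\qquad\dot c=p\,v_s-q\,\bar v_s,\tag{14}
$$
where $p=\{(1+\eta)A+(1-\eta)D,x_s\}$ and $q=\{(1-\eta)A+(1+\eta)D,x_s\}$. In the variables $U^+=A+\kappa D$ and $U^-=\kappa A+D$, its first two equations decouple:
$$
\dot U^\pm=\pm2\sqrt\eta\,\{U^\pm,x_s\}\,x_s.\tag{15}
$$

**Lemma 6.2.** *Fix $j$ and $S$, and let $\ell_s$ correspond to a solution of (14). Then $\langle\ell_s^j\bar\ell_s^j\rangle_s-\langle\ell_0^j\bar\ell_0^j\rangle_0\to0$, uniformly for $s\in[-S,0]$ and for data in a bounded set.*

*Proof.* We neglect polynomials of degree at most two in the letters whose coefficients tend uniformly to zero. By (H) and (11), $X_s$ may be replaced by $x_s+v_s$, and
$$
[\ell,\mathcal A_{X_s}](r)=-p\,(x_s+v_s)r+q\,r(x_s+\bar v_s).
$$
So (14) says that $\dot\ell+[\ell,\mathcal A_{X_s}]$ is negligible. The same holds for $\bar\ell$, because $\mathcal A_X$ commutes with $r\mapsto r^*$. By (10), the derivative of $\langle\ell_s^j\bar\ell_s^j\rangle_s$ is $o(1)\,\mu_{2j+1}(s)$, and Lemma 6.1 applies. $\square$

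**Proposition 6.3.** *Under (H), $\ \limsup_n\Phi^\nu(r_0)\le\Phi_\eta$.*

*Proof.* We pass to a subsequence realizing the upper limit, along which the following quantities converge:

- the entries $f_k^*r_0f_l$ and $f_{n-k}^*r_0f_{n-l}$, for all $k,l$;
- for each integer $S$, the integral $\int_{-S}^0|\alpha|^2ds$, with limit $I(S)$;
- for each integer $S$, the propagators of (15) from $-S$ to $0$, with limits $T_S^\pm$.

The limiting entries define positive operators $\varrho,\varrho'$ on $\ell^2(\mathbb N)$, with $\mathrm{Tr}\,\varrho+\mathrm{Tr}\,\varrho'\le1$. We still write $f_k$ for the basis of this space. By (2), $a$ converges entrywise to the oscillator annihilation operator. For a fixed word $P$ in $a,a^*$, the number $\langle P\rangle_0$ thus converges to $\langle P\rangle:=f_0^*P(\varrho)f_0$.

There are two cases. In the first, the lost light heats each of the two components of the GHZ state. In the second, it distinguishes them.

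**Case 1: $I(S)\to\infty$.** We prove that $\varrho_{0,0}\le(1-\kappa)\mathrm{Tr}\,\varrho$. By symmetry the same holds for $\varrho'$, and (3) then gives the bound $1-\kappa$.

*Step 1: positivity.* Call a pair $(U^+,U^-)$ *positive* if the associated map $\ell$, with $c=0$, satisfies $\langle\ell^j\bar\ell^j\rangle\ge0$ for all $j$. Positive pairs form a closed set.

Start (14) at time $-S$ with an arbitrary $A$ and with $D=0$, choosing the initial value of $c$ so that $c$ vanishes at time $0$. At time $-S$,
$$
\langle\ell^j\bar\ell^j\rangle_{-S}=\mathrm{Tr}\big(E_{-S}(A+c)^jr_{-S}(A+c)^{*j}\big)\ge0 .
$$
By Lemma 6.2, $(T_S^+A,\kappa T_S^-A)$ is positive. In other words, with $\mathsf R_S:=T_S^-(T_S^+)^{-1}$, the complex plane
$$
\mathcal W_S:=\{(U,\kappa\mathsf R_SU):U\in\mathcal V\}
$$
consists of positive pairs.

*Step 2: the limit of these planes.* This is a limit-point argument, as in the theory of canonical systems [21]. Consider the Hermitian form $Q_0(U,V):=\{U,V^*\}=U_1\bar V_1-U_2\bar V_2$. The maps $T_S^\pm$ have determinant one, and $T_S^-U^*=(T_S^+U)^*$. Hence
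$$
Q_S(U,V):=\{\mathsf R_SU,V^*\}=Q_0\big((T_S^+)^{-1}U,(T_S^+)^{-1}V\big)
$$
is a Hermitian form of determinant $-1$. Along a solution of (15) with the plus sign,
$$
\frac d{ds}Q_0(U,U)=4\sqrt\eta\,|\{U,x_s\}|^2 .
$$
In particular $Q_S\le Q_0$.

Take the solution with $U(0)=a^*$, and let $\Theta=\int_{-S}^0|\{U,x_s\}|^2ds$ and $\iota(s)=\int_s^0|\alpha|^2du$. For $s\le0$ we have $|U_2|^2-|U_1|^2\ge1$, so
$$
|\{U,x_s\}|\ge|\alpha_s|\big(|U_2|-|U_1|\big)\ge\frac{|\alpha_s|}{2|U|}.
$$
On the other hand, (15) and the Cauchy–Schwarz inequality give $|U(s)|\le1+3\sqrt{\Theta\,\iota(s)}$. The limit $\Theta_S$ of $\Theta$ as $n\to\infty$ therefore satisfies
$$
\Theta_S\ge\int_0^{I(S)}\frac{d\iota}{4(1+3\sqrt{\Theta_S\,\iota})^2}.
$$
Since $I(S)\to\infty$, this forces $\Theta_S\to\infty$. Thus $Q_S(a^*,a^*)=-1-4\sqrt\eta\,\Theta_S\to-\infty$.

The eigenvalues of $Q_S$ are then $1/\Lambda_S$ and $-\Lambda_S$, with $\Lambda_S\to\infty$. Let $U_S,V_S$ be corresponding unit eigenvectors. The definition of $Q_S$ gives
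$$
|\mathsf R_SU_S|=1/\Lambda_S,\qquad|\mathsf R_SV_S|=\Lambda_S,\qquad\{\mathsf R_SV_S,U_S^*\}=0 .
$$
So $\mathsf R_SV_S$ is a multiple of $U_S^*$. Along a subsequence, $U_S$ converges to a unit vector $U$, and $Q_0(U,U)\ge0$ because $Q_0\ge Q_S$. The planes $\mathcal W_S$ contain elements converging to $(U,0)$ and to $(0,U^*)$. Hence $(\zeta U,\zeta'U^*)$ is positive for all $\zeta,\zeta'\in\mathbb C$.

*Step 3: a Gaussian lower bound.* After rescaling $U$ and changing the phases of the basis, we may assume $U=a+\vartheta a^*$ with $0\le\vartheta\le1$. For $\zeta\in\mathbb C$, let
$$
B:=\zeta U-\kappa\bar\zeta U^*=pa+qa^*,\qquad p=\zeta-\kappa\vartheta\bar\zeta,\qquad q=\vartheta\zeta-\kappa\bar\zeta .
$$
The map $\ell(r)=Br+rB^*$ satisfies $\ell=\bar\ell$ and corresponds to the pair $(1-\kappa^2)(\zeta U,\bar\zeta U^*)$. Thus $\langle\ell^{2j}\rangle\ge0$ for all $j$.

Let $\chi_p=\sum_k\bar p^{\,k}f_k/\sqrt{k!}$ and $\mathcal K(p)=\chi_p^*\varrho\chi_p$. Since $e^{B^*}f_0=e^{\bar p\bar q/2}\chi_p$, we have
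$$
\sum_{j\ge0}\frac{\langle\ell^j\rangle}{j!}=e^{\mathrm{Re}(pq)}\mathcal K(p).
$$
The series converges absolutely, because $\|B^{*j}f_0\|\le(|p|+|q|)^j\sqrt{j!}$. Averaging over $\pm\zeta$ removes the odd terms and gives
$$
\tfrac12\big(\mathcal K(p)+\mathcal K(-p)\big)\ge\varrho_{0,0}\,e^{-\mathrm{Re}(pq)}.
$$
The map $\zeta\mapsto p$ is a real-linear bijection of $\mathbb C$, and
$$
|p|^2+\mathrm{Re}(pq)=(1-\kappa)\Big(\frac{1+\vartheta}{1-\kappa\vartheta}(\mathrm{Re}\,p)^2+\frac{1-\vartheta}{1+\kappa\vartheta}(\mathrm{Im}\,p)^2\Big).
$$
The coherent-state resolution of the identity now yields
$$
\mathrm{Tr}\,\varrho=\frac1\pi\int_{\mathbb C}\mathcal K(p)e^{-|p|^2}d^2p\ \ge\ \frac{\varrho_{0,0}}{1-\kappa}\sqrt{\frac{1-\kappa^2\vartheta^2}{1-\vartheta^2}}\ \ge\ \frac{\varrho_{0,0}}{1-\kappa}.
$$
For $\vartheta=1$ the Gaussian integral diverges, and $\varrho_{0,0}=0$. This settles Case 1.

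**Case 2: $I_\infty:=\sup_SI(S)<\infty$.** We prove that $f_0^*r_0f_n\to0$, so that (3) gives the bound $1/2$. Constants may now depend on $I_\infty$, but not on $S$.

*Step 1: $X_s$ acts almost as a scalar.* Fix $S$ and $s\in[-S,0]$. Solve (14) with $(A,D,c)=(x_s,0,0)$ at time $s$. For large $n$, Grönwall's inequality gives, at time $0$,
$$
|A|+|D|\le C|\alpha_s|,\qquad|c|\le C|\alpha_s|\int_{-S}^0|\alpha|\,du .
$$
By Lemmas 6.1 and 6.2, and since $\mu_2(0)\le2$,
$$
\Delta_+^2:=\int_{-S}^0\mathrm{Tr}\big(E_s(X_s-v_s)r_s(X_s-v_s)^*\big)ds\le C\Big(1+\int_{-S}^0|\alpha|\,du\Big)^2+o(1).
$$
The same bound holds for $\Delta_-$, defined with $f_n$ and $-v_s$ in place of $f_0$ and $v_s$. For integers $S_0<S$,
$$
\limsup_n\int_{-S}^0|\alpha|\,du\le\sqrt{S_0I_\infty}+\sqrt{S\,(I_\infty-I(S_0))}.
$$
Thus $\limsup_n\Delta_\pm=o(\sqrt S)$ as $S\to\infty$. In contrast, by (H), the norm of $v$ in $L^2[-S,0]$ satisfies $\|v\|^2\to S-4I(S)$.

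*Step 2: the state of the lost light.* We use the Fock space in Guichardet's form (see [16]). It is the $L^2$ space over the finite subsets $\mathbf s=\{s_1<\dots<s_k\}$ of $[-S,0]$, with Lebesgue measure for each $k\ge1$ and unit mass at the empty set. Define
$$
\Xi(\mathbf s):=(1-\eta)^{k/2}K(0,s_k)X_{s_k}K(s_k,s_{k-1})\cdots X_{s_1}K(s_1,-S)\,r_{-S}^{1/2}.
$$
Iterating (6) gives $r_0=\int\Xi\,\Xi^*d\mathbf s$. The vector-valued functions $\Xi^+=f_0^*\Xi$ and $\Xi^-=f_n^*\Xi$ therefore have norm at most one, and their scalar product has modulus $|f_0^*r_0f_n|$. Their $k$-particle components decay factorially, which justifies the manipulations below.

The annihilation operator
$$
(\mathsf b\,\Xi)(\mathbf s):=\|v\|^{-1}\int_{-S}^0\bar v_s\,\Xi(\mathbf s\cup\{s\})\,ds
$$
satisfies $[\mathsf b,\mathsf b^*]=1$. Adding the point $s$ inserts the factor $\sqrt{1-\eta}\,X_s$ at time $s$. Write $X_s=\pm v_s+(X_s\mp v_s)$. The squared norm of $\Xi^\pm$ with $X_s\mp v_s$ inserted at time $s$ is exactly the integrand of $\Delta_\pm^2$. With $\Upsilon:=\sqrt{1-\eta}\,\|v\|$, the Cauchy–Schwarz inequality gives
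$$
\|(\mathsf b\mp\Upsilon)\Xi^\pm\|\le\Delta_\pm .
$$
The commutation relation then gives $\|(\mathsf b^*\mp\Upsilon)\Xi^\pm\|\le\Delta_\pm+1$. So $\Xi^\pm$ are approximate eigenvectors of the symmetric operator $\mathsf b+\mathsf b^*$, with eigenvalues $\pm2\Upsilon$ and errors at most $2\Delta_\pm+1$. Consequently
$$
4\Upsilon\,|f_0^*r_0f_n|\le2\Delta_++2\Delta_-+2 .
$$
Letting $n\to\infty$ and then $S\to\infty$ completes the proof. $\square$

We can now state the general result.

**Theorem 6.4.** *Let $\eta\in(0,1)$ and $\varepsilon>0$. There exist $c>0$ and $n_0$, depending only on $\eta$ and $\varepsilon$, such that for all $n\ge n_0$, every initial state and every admissible control,*
$$
\mathbb P\Big(\Phi(\rho_t)>\Phi_\eta+\varepsilon\ \text{ for some }t\in\big[\tfrac1{cn},\,e^{cn}\big]\Big)\le e^{-cn}.
$$

*Proof.* Suppose the statement is false. Then there are sequences $\lambda\to0$ and $n\to\infty$, with $n\ge n_0(\lambda)$, together with initial states and controls, for which the inequality fails with $c=\lambda^3$. For each of them the event in the statement meets $\Omega_\lambda$. Fix a sample path in the intersection, and a time $\tau\in[1/(\lambda^3n),e^{\lambda^3n}]$ with $\Phi(\check\rho_\tau)>\Phi_\eta+\varepsilon$.

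Moving the axis by $O(1/n)$ changes $f_0$ and $f_n$ by $O(n^{-1/2})$, up to phases. So for large $n$ there is $\nu\in\mathcal N$ with
$$
\Phi^\nu(\check\rho_\tau)>\Phi_\eta+\varepsilon/2.\tag{16}
$$
By (3), after replacing $\nu$ by $-\nu$ if necessary, we have $f_0^*\check\rho_\tau f_0\ge1/4$.

Take $r$ and $w$ from Lemma 4.2, and let $w_1,w_2,w_3$ be the components of $w$ in the frame $(\nu_1,\nu_2,\nu)$. Set $\Sigma=(n+J^2|w_3|^2)^{1/2}$ and use the new time $s=-\int_t^\tau\Sigma^2du$. Its range has length at least $n\tau\ge\lambda^{-3}$. The equation for $r$ takes the form required in (H), with
$$
\alpha=\frac{\sqrt n\,(w_1-iw_2)}{2\Sigma},\qquad\beta=\frac{\sqrt n\,(w_1+iw_2)}{2\Sigma},\qquad v=\frac{Jw_3}\Sigma .
$$
For fixed $S$, Lemma 4.3 eventually applies on $[-S,0]$. It gives $\mathrm{Tr}\,r_s\le e^{o(n)}$. It also shows that $w$ is within $o(1)$ of a real unit vector, so that $\alpha,\beta$ are bounded and $\beta-\bar\alpha\to0$. Finally, $w\cdot w=1$ gives
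$$
4\alpha\beta+|v|^2=1-nw_3^2/\Sigma^2=1+O(1/n).
$$
Hence (H) holds, and Proposition 6.3 contradicts (16). $\square$

### 6.2 Feedback controller design

We now allow $\eta\in(0,1]$, fix $\omega$, and use only single-axis controls. Let $m_*\in\{0,\frac12\}$ be the smallest nonnegative eigenvalue of $J_z$, and let $\varphi:=R_{\pi/2}e_{m_*}$. On the Bloch sphere, $\varphi$ is concentrated near the circle $x=0$. A short measurement of $J_z$ with outcome near zero selects the two points of this circle on the $y$ axis.

**Lemma 6.5.** *There are GHZ states $\Psi=\Psi^{(n)}$ with axis $y$ having the following property. Let $\varepsilon>0$ and $t=1/(n\sqrt\eta)$. For $n\ge n_0(\eta,\omega,\varepsilon)$ and $\|\rho_0-\varphi\varphi^*\|_1\le1/n$, the free evolution satisfies*
$$
\mathbb P\big(\Psi^*\rho_t\Psi\ge1-\kappa-\varepsilon\big)\ge c_\varepsilon n^{-3/4}.
$$

*Proof.* **Step 1: the shape of $\varphi$.** The vector $\varphi$ is real, and $J_x\varphi=m_*\varphi$. This reads
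$$
j_m\varphi_{m+1}+j_{m-1}\varphi_{m-1}=m_*\varphi_m,\qquad j_m=\tfrac12\sqrt{J(J+1)-m(m+1)} .
$$
For $|m|\le n^{2/3}$, the matrix sending $(\varphi_{m-1},\varphi_m)$ to $(\varphi_m,\varphi_{m+1})$ is a quarter turn up to $O(1/n)$. So there are $A>0$ and $\theta\in\mathbb R$, depending on $n$, such that
$$
\varphi_m=A\big(\cos(\pi m/2+\theta)+O(n^{-1/3})\big),\qquad|m|\le n^{2/3}.\tag{17}
$$
Let $q_m=2^{-n}\binom n{J-m}$. The eigenvectors of $J_y$ for the eigenvalues $\pm J$ have components $\sqrt{q_m}\,e^{\mp i\pi m/2}$. Therefore
$$
\Psi_m:=\sqrt{2q_m}\,\cos(\pi m/2+\theta)
$$
defines a GHZ state with axis $y$.

By Stirling's formula, $\sqrt{q_m}\sim(2/(\pi n))^{1/4}e^{-m^2/n}$ uniformly for $|m|\le n^{2/3}$. The remaining $q_m$ sum to at most $2e^{-2n^{1/3}}$. The two eigenvectors above are also eigenvectors of $R_{\pi/2}$, so
$$
\Big|\sum_m\varphi_m\sqrt{q_m}\,e^{i\pi m/2}\Big|=\sqrt{q_{m_*}} .
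$$
Inserting (17), we find $A^2\sim4/(\pi n)$.

**Step 2: the case $\rho_0=\varphi\varphi^*$.** Write $t=s/n$ with $s=\eta^{-1/2}$, and use (4) with $|y|\le n^{-3/4}$. Indices outside $[-n^{2/3},n^{2/3}]$ contribute $O(e^{-cn^{1/3}})$. For the other indices, the terms containing $y$ and $\omega$ in the exponent tend uniformly to zero. The factor $\cos^2(\pi m/2+\theta)$ has mean $1/2$ over any two consecutive indices. Riemann sums in $x=m/\sqrt n$ thus give, uniformly in $y$,
$$
\mathrm{Tr}\,\tilde\rho(y)\sim\frac{A^2}2\sqrt n\int e^{-2\eta sx^2}dx=\frac{A^2}2\sqrt{\frac{\pi n}{2\eta s}},
$$
$$
\Psi^*\tilde\rho(y)\Psi\sim\frac{A^2}2\sqrt{\frac{2n}\pi}\iint e^{-x^2-x'^2-\frac{\eta s}2(x+x')^2-\frac s2(x-x')^2}dx\,dx'=\frac{A^2}2\sqrt{\frac{2\pi n}{(1+\eta s)(1+s)}} .
$$
On the event $\mathcal E=\{|y_t|\le n^{-3/4}\}$, it follows that
$$
\Psi^*\rho_t\Psi\longrightarrow\frac{2\sqrt{\eta s}}{\sqrt{(1+\eta s)(1+s)}}=\frac{2\sqrt\eta}{1+\sqrt\eta}=1-\kappa
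$$
uniformly. Since $p^0(y)\sim\sqrt{n/(2\pi s)}$ for these $y$, we also have $\mathbb P(\mathcal E)\ge cn^{-3/4}$.

**Step 3: perturbation.** By (4), $\mathbb P(\mathcal E)$ and $\mathbb E(\mathbf 1_{\mathcal E}\Psi^*\rho_t\Psi)$ are linear in $\rho_0$, with values in $[0,1]$. Under our assumption on $\rho_0$, they differ from their values in Step 2 by at most $1/n=o(n^{-3/4})$. Hence $\mathbb E(\Psi^*\rho_t\Psi\,|\,\mathcal E)\to1-\kappa$. As a fidelity is at most one, the conditional probability that $\Psi^*\rho_t\Psi\ge1-\kappa-\varepsilon$ is at least $\min\{\varepsilon,1-\kappa\}/2$ for large $n$. $\square$

**Theorem 6.6.** *Let $\eta\in(0,1]$, $\omega\in\mathbb R$, $\varepsilon>0$ and $n\ge n_0(\eta,\omega,\varepsilon)$. For every initial state, there are a piecewise constant single-axis feedback and a stopping time $\tau\ge1$ of the record such that*
$$
\mathbb E(\tau)\le n^2,\qquad\Psi^*\rho_\tau\Psi\ge\frac{2\sqrt\eta}{1+\sqrt\eta}-\varepsilon\quad\text{almost surely},
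$$
*where $\Psi$ is the GHZ state of Lemma 6.5.*

*Proof.* We repeat the following cycle.

1. Starting from the current state, apply the control of Lemma 4.1 with $m=m_*$ and $\delta=n^{-4}$.
2. Apply a pulse $R_{\pi/2}$.
3. Set $u=0$ during a time $1/(n\sqrt\eta)$, and stop if $\Psi^*\rho\Psi\ge1-\kappa-\varepsilon$.

A cycle lasts between $1$ and $C\log n$. With probability at least $1/(2n+2)$, the first stage ends within $2n^{-2}$ of $e_{m_*}e_{m_*}^*$ in trace norm. If the pulse is short enough, the second stage then ends within $1/n$ of $\varphi\varphi^*$ with conditional probability at least $1/2$. By Lemma 6.5, each cycle succeeds with probability at least $c_\varepsilon n^{-7/4}$, whatever the past. Thus $\mathbb E(\tau)\le C_\varepsilon n^{7/4}\log n$, which is at most $n^2$ for large $n$. $\square$

**Corollary 6.7.** *Let $\eta\in(0,1]$, and let $T_n\ge n^2$ satisfy $\log T_n=o(n)$. For any sequence of initial states,*
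$$
\lim_{n\to\infty}\ \sup\ \mathbb E\,\Phi(\rho_\tau)=\max\Big\{\frac12,\ \frac{2\sqrt\eta}{1+\sqrt\eta}\Big\},
$$
*where the supremum runs over admissible controls and stopping times $\tau\ge1$ with $\mathbb E(\tau)\le T_n$. The limit is the same if only single-axis controls, with a fixed $\omega$, are allowed.*

*Proof.* The upper bound is trivial for $\eta=1$. For $\eta<1$, it follows from Theorem 6.4, since $\mathbb P(\tau>e^{cn})\le T_ne^{-cn}\to0$. Theorem 6.6 gives the lower bound $1-\kappa$. Repeating the control of Lemma 4.1, with $m=J$ and $\delta=1/n$, until it succeeds takes a mean time $O(n\log n)$ and gives the lower bound $1/2$. $\square$

**Remark 6.8.** We have $\Phi_\eta>1/2$ exactly when $\eta>1/9$. The efficiency $\eta=0.3$ used in the simulations of [9] gives $\Phi_\eta\approx0.71$, and $\eta=0.9$ gives $\Phi_\eta\approx0.97$. The threshold concerns the GHZ witness only: entangled Dicke states can be prepared for every $\eta>0$, and other witnesses detect them [5].

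**Remark 6.9.** Theorem 6.4 also covers postselection. Conditioning on any event of probability $e^{-o(n)}$ leaves the exceptional probability exponentially small. Some initial layer must be excluded, since $\rho_0$ may itself be a GHZ state.

## 7 Conclusion and perspectives

We have determined the best GHZ fidelity that a lossy measurement of $J_z$ and collective rotations can produce in a large ensemble, within a subexponential time. It depends on the efficiency alone, and neither additional control axes nor stronger fields improve on a three-stage controller. In fixed dimension and under imperfect detection, we have shown that the approachable pure states are the symmetrized products of at most two one-atom states.

Several questions remain. Theorem 6.4 does not say whether $\Phi_\eta$ can be exceeded after an exponentially long wait; in that regime we only have the dimension-dependent gap of Theorem 5.1. The mean time in Theorem 6.6 has not been optimized, its pulse amplitudes are not bounded uniformly in $n$, and the probe has to be switched off at time $\tau$ to keep the state. Finally, it would be of interest to include spontaneous emission, which (1) neglects, and to find the analogue of $\Phi_\eta$ for photon-counting trajectories [20].
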